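# On the Fundamental Limits of Coded Data Shuffling for General Transition Graphs and Striped Nonlinear Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master node reshuffles $N$ files among $K$ workers over a shared link, and each worker can store $\widehat S$ times its own batch. For uncoded storage, Elmahdy and Mohajer determined the load of every shuffle when $N=K$, and of the worst shuffle when $N\ge K$. They left open the load of a given shuffle when $N>K$. We show that this problem contains index coding as soon as $N=2K$. With no excess storage, the broadcast rate of any index coding instance equals the optimal load of an efficiently constructed shuffle, minus a known integer. It is therefore undecidable whether a given shuffle can be delivered with a load below a given integer.

We then prove an entropy inequality that gives converses for nonlinear codes in two settings. With no excess storage, a shuffle in which all files cross between two groups of workers, and no two workers swap files, needs load at least $3N/4$, and this bound is sharp. With excess storage, we let the workers store arbitrary functions of independent stripes of the data, where each stripe involves at most $g$ batches or at most $g$ workers. The optimal worst-case load then lies between $(1-6\sqrt{g\widehat S/K})\,N/\widehat S$ and $Ng/\lfloor g\widehat S\rfloor$. Thus, for $g\widehat S=o(K)$, the Elmahdy–Mohajer scheme is asymptotically optimal in this class at integer $\widehat S$. Coded storage without the stripe restriction remains open.

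## I. Introduction

Distributed learning algorithms commonly repartition the training data between epochs. This improves convergence, but it moves almost the whole data-set across the network in every epoch. Lee et al. [1] observed that the master can reduce this traffic by coding against what the workers already store.

Elmahdy and Mohajer [2] describe a shuffle by its *file transition graph*, and set the goal of characterizing the optimal load for every such graph. For uncoded storage they reach this goal when $N=K$, where the answer depends only on the number of cycles. For $N\ge K$ they show that the worst-case load is
$$\frac NK\cdot\frac{K-\widehat S}{\widehat S}\tag{1}$$
at integer $\widehat S$, with memory-sharing in between. Two questions remain. What is the load of a given graph when $N>K$? Can coded storage do better than (1)? We settle the first question in the negative sense that the load cannot be decided by an algorithm. We answer the second asymptotically for a class of nonlinear placements.

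### A. Related Works

*1) Data shuffling.* Attia and Tandon [3] gave upper and lower bounds for an arbitrary shuffle with no excess storage, which meet in the worst case. In [4] they proved the lower bound (1) for uncoded storage. The scheme of [2] attains it by decomposing the graph into $N/K$ permutations. An example with $N=2K$ in [2] shows that this decomposition can be suboptimal for a given graph. The masterless problem is studied in [5], again for uncoded storage.

*2) Index coding.* Delivery from uncoded storage is a special case of index coding. Following Yashfe's theorem on limits of entropy functions [6], the threshold problem for the broadcast rate was shown to be undecidable [7]. That result does not directly cover shuffling. In a shuffle, every file is held by a single worker, and every worker holds exactly as many files as it wants. The second condition is the main obstacle, because edges added to balance a graph close new cycles. Perrot and Pham [8] overcame the analogous obstacle for feedback arc sets.

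*3) Coded placement.* In coded caching [9], coding across files in the placement phase is known to help [10], [11]. The general converse of Yu, Maddah-Ali and Avestimehr [12] leaves a gap of about a factor of two. Tuninetti [13] obtains converses for row-wise placements, linear or not, at small cache sizes. Our converse uses conditional copies, which go back to Zhang and Yeung [14] and were recently used by Tian [15] to obtain a tight bound for regenerating codes.

### B. Main Contributions

- We reduce index coding exactly to shuffling with two files per worker and no excess storage. The main tool is a gadget that balances a graph and changes its load by a known constant. With [7], this gives undecidability. For larger uncoded storage, the reduction holds up to an arbitrarily small error.
- We prove an entropy inequality for two families of random variables that share common parts. It gives the exact load, over all codes, of a family of bipartite shuffles without excess storage.
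- We use the inequality to bound the worst-case load when storage is coded, linearly or not, within stripes of width $g$, and delivery is unrestricted. A product-code scheme matches the bound asymptotically when $g\widehat S=o(K)$ and $g\widehat S$ is an integer or tends to infinity.

### C. Paper Outline

Section II gives the model and the results. Section III proves the reduction. Section IV presents the entropy inequality and applies it to bipartite shuffles. Section V treats striped storage, and Section VI concludes. The two main lemmas are proved in the appendices.

## II. Problem Formulation and Main Results

### A. Formulation of the Data Shuffling Problem

The master has $N=qK$ independent files, each consisting of $\tau$ uniform bits. All sizes and entropies are divided by $\tau$. Worker $k$ processes a batch $P_k$ of $q$ files. Its cache $Z_k$ determines $P_k$ and has size at most $q\widehat S$, where $1\le\widehat S\le K$.

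After the caches are filled, a new partition into batches is revealed. The master broadcasts a message $X$. Each worker must recover its new batch from $(Z_k,X)$ without error, and it forms its next cache from $(Z_k,X)$. The load is the logarithm of the alphabet size of $X$, divided by $\tau$. Optimal loads are infima over all $\tau$ and all codes, linear or not.

### B. File Transition Graph

The file transition graph $\mathcal G$ has one vertex per worker and one edge per file. The edge goes from the worker that *holds* the file to the worker that *wants* it next. All in-degrees and out-degrees equal $q$.

We write $R(\mathcal G)$ for the optimal load when $\widehat S=1$, in which case $Z_k=P_k$. For general $\widehat S$ we follow [2]: $R(\mathcal G;\widehat S)$ is the infimum, over uncoded placements, of the load averaged over all assignments whose graph is isomorphic to $\mathcal G$.

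### C. Striped Placement

A placement is *striped* if the following two conditions hold.

1. Each batch $P_k$ is equivalent to a finite tuple of pieces $(P_{u,k})_u$, and all pieces are mutually independent. The tuple $(P_{u,k})_{k\in[K]}$ is called *stripe* $u$.
2. The cache $Z_k$ is a function of $P_k$ and $(Z_{u,k})_u$. Here $Z_{u,k}$ is an arbitrary function of stripe $u$, and $\sum_uH(Z_{u,k})\le q(\widehat S-1)$.

The placement has *width at most $g$* if, for every $u$, either at most $g$ of the pieces $P_{u,k}$ are nonconstant or at most $g$ of the variables $Z_{u,k}$ are nonconstant.

Uncoded placements have width one, and so does every placement that encodes each file separately. The placements of [10], [11] code across files, but they also have width one, since each of their stripes is stored by a single user.

Let $R_g(\widehat S)$ be the optimal worst-case load per iteration among schemes whose placements have width at most $g$. The delivery phase is unrestricted.

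### D. Main Results

An index coding instance $\mathcal I$ has messages $M_1,\dots,M_n$ of equal size. Receiver $i$ wants $M_i$ and holds the messages indexed by a set $\mathcal N_i\not\ni i$. Let $R(\mathcal I)$ be its zero-error broadcast rate.

**Theorem 1.** *Given $\mathcal I$, one can construct in polynomial time a file transition graph $\mathcal G$ with $N=2K$ and an integer $\kappa$ such that*
$$R(\mathcal G)=R(\mathcal I)+\kappa .$$
*Consequently, for $\widehat S=1$ and $N=2K$, no algorithm decides whether $R(\mathcal G)<r$, given $\mathcal G$ and an integer $r$.*

The second statement uses [7, Theorem 9]: given $\mathcal I$ and a positive integer $r$, deciding whether $R(\mathcal I)<r$ is r.e.-complete. Adding loops extends Theorem 1 to every fixed $N/K\ge2$. So the case $N=K$ solved in [2] is the only value of $N/K$ for which the load of every graph can be decided.

Excess uncoded storage does not remove the dependence on index coding.

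**Corollary 1.** *Let $\mathcal G$ have $K_0$ workers and $2K_0$ files. Form $\mathcal G_K$ by adding $K-K_0$ workers with two loops each. Then*
$$R(\mathcal G)-2(\widehat S-1)K_0^2/K\ \le\ R(\mathcal G_K;\widehat S)\ \le\ R(\mathcal G).$$

Both statements are proved in Section III. The next theorem, proved in Section IV, identifies graphs whose load can nevertheless be found.

**Theorem 2.** *Let $\widehat S=1$. Suppose that the workers form two groups, that every file moves to the other group, and that no two workers send files to each other in both directions. Then $R(\mathcal G)\ge 3N/4$. Equality holds if exactly one file passes between every two workers from opposite groups.*

The same argument gives the trade-off for striped storage, proved in Section V.

**Theorem 3.** *For all $N=qK$, all real $\widehat S\in[1,K]$ and all integers $g\ge1$,*
$$\frac N{\widehat S}\left(1-6\sqrt{\frac{g\widehat S}{K}}\right)\ \le\ R_g(\widehat S)\ \le\ \frac{Ng}{\lfloor g\widehat S\rfloor}.$$
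*In particular, $R_g(\widehat S)=(1+o(1))N/\widehat S$ if $g\widehat S=o(K)$ and $g\widehat S$ is an integer or tends to infinity.*

At integer $\widehat S$ with $g\widehat S=o(K)$, the load (1) is therefore asymptotically optimal among these nonlinear schemes. At a fixed non-integer $\widehat S$, memory-sharing loses a constant factor when $g$ and $K$ are large.

**Corollary 2.** *Consider coded caching with $K$ users, $N=qK$ files and cache size $M\le N-q$, and put $t=KM/N$. Every scheme whose placement is striped with width at most $g$, with files in the role of batches, has worst-case load at least*
$$\frac K{t+1}\left(1-6\sqrt{g(t+1)/K}\right).$$

For integer $t$ with $g(t+1)=o(K)$, this matches the load $(K-t)/(t+1)$ of [9] asymptotically.

### E. Illustrative Example

**Example 1 ($\widehat S=3/2$).** Suppose that workers $1,2,3$ want files $A,B,C$. The rows of the following array are three stripes, and worker $i$ stores the $i$-th diagonal entry:
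$$\begin{pmatrix}B_1\oplus C_1&B_1&C_1\\ A_2&A_2\oplus C_2&C_2\\ A_3&B_3&A_3\oplus B_3\end{pmatrix}.$$
The master adds row 1 to each of the other two rows and sends the first two entries of both sums. Every row has even parity, so the third entries follow. Worker $i$ now recovers column $i$ from its stored entry.

Three stored symbols and four broadcast symbols thus deliver six symbols. Section V-A fills the caches so that every shuffle decomposes into such arrays. The resulting load is $2N/3$, whereas memory-sharing in (1) gives $(3/4-1/K)N$. $\blacklozenge$

## III. The Load of a Given Graph: Proof of Theorem 1

### A. Consistent Sets

A *delivery problem* consists of a set $E$ of files and a set of receivers, each of which holds some files and wants some files. This covers index coding. It also covers arbitrary directed multigraphs, with no condition on the degrees.

A nonempty set $\mathcal C\subseteq(\{0,1\}^\tau)^E$ is *consistent* if, on $\mathcal C$, the files that each receiver wants are functions of the files that it holds. Define the *saving*
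$$c=\sup_{\tau,\,\mathcal C}\ \frac1\tau\log_2|\mathcal C| .$$
The following duality is standard [16], [17].

**Lemma 1.** *The optimal load of a delivery problem is $|E|-c$.*

*Proof.* The set of data on which the broadcast takes a given value is consistent. Considering the largest such set shows that the load is at least $|E|-c$.

Conversely, translates and Cartesian powers of a consistent set $\mathcal C$ are consistent. Put $\ell=n\tau|E|$. A given point of $\{0,1\}^\ell$ is missed by $\lceil \ell2^\ell/|\mathcal C|^n\rceil$ random translates of $\mathcal C^n$ with probability at most $e^{-\ell}$. Hence some choice of translates covers all points. The master names a translate that contains the data. As $n\to\infty$, the load tends to $|E|-\tau^{-1}\log_2|\mathcal C|$. $\blacksquare$

We now transform $\mathcal I$ in three steps and keep track of the saving.

### B. From Index Coding to a Multigraph

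Introduce an additional file $M_{j,i}$ for each $j\in\mathcal N_i$. For each $i$, create a worker that holds $(M_{j,i})_{j\in\mathcal N_i}$ and wants $M_i$. For each $j$, create a worker that holds $M_j$ and wants all the files $M_{j,i}$. Every file now has one holder and one recipient, so we obtain a loopless multigraph.

A consistent set for $\mathcal I$ extends to this multigraph by setting $M_{j,i}=M_j$. Conversely, on a consistent set for the multigraph, $M_{j,i}$ is a function of $M_j$. Deleting the additional files is then injective and leaves a consistent set for $\mathcal I$. The saving is therefore unchanged.

### C. Balancing the Degrees

A *section* consists of the following six workers. It is the butterfly network [18], with three inputs $v_1,v_2,v_3$ and three outputs $o_1,o_2,o_3$ added to balance it.

| Holds | Wants |
|---|---|
| $a,\ v_1$ | $a_1,\ a_2$ |
| $b,\ v_2$ | $b_1,\ b_2$ |
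| $a_1,\ b_1$ | $x,\ o_3$ |
| $x,\ v_3$ | $x_1,\ x_2$ |
| $x_1,\ b_2$ | $a,\ o_1$ |
| $x_2,\ a_2$ | $b,\ o_2$ |

A *valve* consists of two sections and three connecting workers.

- The first connecting worker holds $f_{\rm in},r_1,r_2$ and wants the inputs of section 1.
- The second holds the outputs of section 1 and wants the inputs of section 2.
- The third holds the outputs of section 2 and wants $r_1,r_2,f_{\rm out}$.

Every worker in the valve holds as many files as it wants. To *attach* a valve to a multigraph, we let one old worker want $f_{\rm in}$ and one old worker hold $f_{\rm out}$.

**Lemma 2.** *Attaching a valve to any directed multigraph increases its saving by exactly $6$.*

We refer to Appendix A for the proof. The idea is that the two sections can carry two files at no cost, and $r_1,r_2$ use up this allowance. Carrying a third file would forfeit the coding gain of both butterflies.

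As long as the multigraph is unbalanced, choose a worker that holds more files than it wants and a worker that wants more than it holds. Attach a valve so that the former wants $f_{\rm in}$ and the latter holds $f_{\rm out}$. After some number $\nu$ of steps, at most the initial number of edges, all workers are balanced. The saving has increased by $6\nu$.

### D. Two Files per Worker

Consider a worker that holds $k\ge3$ files and wants $k$ files. We replace it by a three-stage circuit, as in a switching network [19].

The circuit has $k$ wires. Wire $i$ starts with the $i$-th held file and ends with the $i$-th wanted file, and its intermediate segments are new files. Each gate is a worker that holds the segments entering it and wants the segments leaving it. The first stage has one two-wire gate for each pair $i<j$, in a fixed order. The second stage has one gate on each single wire. The third stage repeats the first.

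The circuit is acyclic, so on a consistent set all its files are functions of the $k$ original held files. Deleting the new files is thus injective and gives a consistent set for the old graph. Hence the saving does not increase.

Conversely, let $\mathcal C$ be consistent for the old graph. Use $\mathcal C^k$, so that each file consists of $k$ blocks. In the first stage, the gate for $i<j$ swaps block $j$ of wire $i$ with block $i$ of wire $j$. Afterwards, wire $j$ carries the $j$-th blocks of all $k$ held files. The second stage applies the decoding function of the old worker on each wire, and the third stage undoes the transposition. Hence the saving does not decrease.

Apply this replacement to every worker of degree at least three. Then add a loop to every worker of degree one. A loop does not change the load: it need not be sent, and fixing its value turns a code for the graph with the loop into a code for the graph without it.

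The result is a graph $\mathcal G$ of polynomial size with $N=2K$. Let $N'$ be its number of non-loop edges. Lemma 1 gives
$$R(\mathcal G)=N'-\big(n-R(\mathcal I)\big)-6\nu .$$
This completes the proof of Theorem 1. $\blacksquare$

### E. Excess Storage: Proof of Corollary 1

The upper bound follows by ignoring the excess storage.

For the lower bound, fix an uncoded placement and an assignment with graph isomorphic to $\mathcal G_K$. Call the $K_0$ workers that form the copy of $\mathcal G$ *active*. Let $\Delta$ be the total size of the bits that belong to one active worker's batch and are stored by another active worker.

Fix the values of these bits, of the inactive workers' files, and of $X$. The possible values of the active files then form a consistent set for $\mathcal G$. Therefore $2K_0-\Delta-H(X)\le c(\mathcal G)$, and the load is at least $R(\mathcal G)-\Delta$.

For a uniformly chosen assignment, the active set may be taken uniformly random. Two given workers are then both active with probability at most $K_0^2/K^2$. The total excess storage is $2K(\widehat S-1)$, so $\mathbb E\Delta\le2(\widehat S-1)K_0^2/K$. $\blacksquare$

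## IV. A Converse for Bipartite Shuffles: Proof of Theorem 2

Both remaining theorems rest on the following inequality. All random variables in it take finitely many values.

**Lemma 3.** *Let $A_i$ $(i\in I)$, $B_j$ $(j\in J)$ and $E_{ij}$ be finitely many functions of a random variable $Y$. Assume that the $A_i$ together determine $Y$, and that each $E_{ij}$ is both a function of $A_i$ and a function of $B_j$. Define*
$$\mathsf a(U)=\sum_iH(A_i|U),\qquad \mathsf b(U)=\sum_jH(B_j|U),\qquad \mathsf e(U)=\sum_{i,j}H(E_{ij}|U).$$
*Let $X$ be jointly distributed with $Y$. Suppose that every auxiliary variable $U$ that determines $X$ satisfies*
$$\mathsf a(U)+\mathsf b(U)\le\mathsf e(U)+\delta .\tag{2}$$
*Then, for all $0<\lambda\le1$,*
$$H(Y|X)\le(1-\lambda)^2\,\mathsf a(X)+\lambda^2\,\mathsf b(X)+2\lambda\delta .\tag{3}$$

We refer to Appendix B for the proof. In our applications, (2) follows from zero-error decoding, which survives any further conditioning.

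*Proof of Theorem 2.* Let $Y$ be the data-set and $X$ the broadcast. Let $A_i$ consist of the files that worker $i$ of the first group holds or wants, and define $B_j$ likewise for the second group. Let $E_{ij}$ consist of the files passing between $i$ and $j$. By assumption, these all move in the same direction.

If $U$ determines $X$, then decodability gives
$$H(A_i|U)\le\sum_{j:\ i\to j}H(E_{ij}|U),\qquad H(B_j|U)\le\sum_{i:\ j\to i}H(E_{ij}|U).$$
Each $E_{ij}$ occurs at most once in these sums, so (2) holds with $\delta=0$. Taking $\lambda=1/2$ in (3), we get
$$N-H(X)\le\tfrac14\big(\mathsf a(X)+\mathsf b(X)\big)\le\tfrac14\mathsf e(X)\le N/4 .$$

Under the condition for equality, each group has $2q$ workers, and the files form a $2q\times2q$ array. Take the product of two $[2q,q]$ MDS codes over $\mathbb F_{2^\tau}$, with $\tau$ large enough. Any $q$ entries of a row or column determine that row or column, so the product code is a consistent set. Its dimension is $q^2=N/4$, and Lemma 1 gives $R(\mathcal G)\le3N/4$. $\blacksquare$

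## V. Striped Storage: Proof of Theorem 3

### A. Achievable Scheme

Put $m=\lfloor g\widehat S\rfloor\ge g$, and work over a field of characteristic two with at least $m$ elements. Fix an $[m,g]$ MDS code $\mathcal M$, and a $g\times m$ matrix $\mathbf H$ in which any $g$ columns are independent. For $j\in\mathbb Z_m$, let $T_j=\{j,\dots,j+g-1\}\subseteq\mathbb Z_m$. Give each worker $q$ *slots*. Then there are $N$ slots, and a new assignment is a bijection $\pi$ from slots to files.

**Cache placement.** There is one stripe for each pair $(j,z)\in\mathbb Z_m\times[N]^m$. The coordinate $z_i$ names a file if $i\in T_j$, and a slot otherwise.

For every $i\in T_j$, the stripe takes a fresh symbol from file $z_i$. Let $y(j,z)$ be the codeword of $\mathcal M$ that has these symbols in the positions $T_j$. For every $i\notin T_j$, the owner of slot $z_i$ stores $y_i(j,z)$.

Each file thus consists of $mgN^{m-1}$ symbols, and each slot accounts for $m(m-g)N^{m-1}$ stored symbols. The excess storage per worker is $q(m-g)/g\le q(\widehat S-1)$. Each stripe meets at most $g$ files, so the width is at most $g$.

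**Encoding.** For every tuple of slots $s\in[N]^m$, form an $m\times m$ matrix $\mathbf Y_s$. Its $j$-th row is $y(j,z)$, where $z_i=\pi(s_i)$ for $i\in T_j$ and $z_i=s_i$ otherwise. Since $\pi$ is a bijection, every stripe occurs in exactly one such matrix. The master sends the first $g$ columns of $\mathbf H\mathbf Y_s$.

**Decoding.** The rows of $\mathbf H\mathbf Y_s$ lie in $\mathcal M$, so every worker can complete this matrix. The owner of slot $s_i$ stores the $m-g$ entries of column $i$ of $\mathbf Y_s$ in the rows $j$ with $i\notin T_j$. It solves the $g$ equations in column $i$ of $\mathbf H\mathbf Y_s$ for the other $g$ entries. These are symbols of file $\pi(s_i)$, and every symbol of every file is delivered in this way.

**Cache updating.** The excess storage does not depend on the current assignment. Each worker keeps it and replaces only its batch.

The load is $g^2N^m/(mgN^{m-1})=Ng/m$, as claimed. For $g=1$, the arrays are the multicast groups of [9]. For $m=g+1$, they correspond to the coded placement of [11].

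### B. Converse Proof

Fix a placement of width at most $g$, and put $\epsilon=\sqrt{g\widehat S/K}$. We may assume $\epsilon<1/6$, since otherwise the bound is trivial. Set
$$L=\lceil1/\epsilon\rceil\le K,\qquad n_L=\lceil K/L\rceil .$$
Order the workers in a cycle, and assign to each worker the batch of its successor. Let $X$ be the broadcast for this shuffle. Cut the cycle into $n_L$ blocks of at most $L$ consecutive workers.

We apply Lemma 3 with $Y$ the data-set and $A_u$ equal to stripe $u$. Consider a block $j$ with workers $k_1,\dots,k_\ell$ in this order. When $u$ and $j$ are understood, write $p_i=P_{u,k_i}$ and $z_i=Z_{u,k_i}$. Define
$$E_{uj}=(p_1,z_1,\dots,p_\ell,z_\ell),\qquad B_j=(E_{uj})_u .$$

**Step 1: Verifying (2).** Let $U$ determine $X$. Subadditivity over the blocks gives
$$\mathsf a(U)\le\sum_{u,j}\sum_iH(p_i\mid p_{<i},U).$$

Next expand $H(B_j|U)$ by the chain rule, worker by worker, taking each worker's batch before its excess storage. The first batch contributes at most $q$. Every later batch contributes nothing, because the preceding worker decodes it. Subadditivity over the stripes then gives
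$$\mathsf b(U)\le qn_L+\sum_{u,j}\sum_iH(z_i\mid p_{\le i},z_{<i},U).\tag{4}$$

Finally, the chain rule gives
$$\mathsf e(U)=\sum_{u,j}\sum_i\Big[H(p_i\mid p_{<i},z_{<i},U)+H(z_i\mid p_{\le i},z_{<i},U)\Big].$$
Combining the three relations, we obtain
$$\mathsf a(U)+\mathsf b(U)-\mathsf e(U)\le qn_L+\sum_{u,j}D_{uj},$$
where
$$D_{uj}=\sum_iI(p_i;z_{<i}\mid p_{<i},U)=\sum_lI(z_l;p_{>l}\mid p_{\le l},z_{<l},U).\tag{5}$$
The two sums in (5) agree because both expand into $\sum_{l<i}I(p_i;z_l\mid p_{<i},z_{<l},U)$.

**Step 2: Choosing the order.** We bound $D_{uj}$ by a quantity that does not depend on $U$.

- Suppose stripe $u$ is stored by at most $g$ workers. The $i$-th term of the first sum in (5) is at most $H(p_i)$. It vanishes unless one of those workers shares a block with $k_i$ and is different from $k_i$.
- Otherwise, stripe $u$ meets at most $g$ batches. The $l$-th term of the second sum is at most $H(z_l)$. It vanishes unless the owner of one of those batches shares a block with $k_l$ and is different from $k_l$.

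In a uniformly random order, two given workers share a block with probability at most $(L-1)/(K-1)\le L/K$. The expected total of the bounds above is therefore at most
$$\frac{gL}K\sum_{u,k}\big[H(P_{u,k})+H(Z_{u,k})\big]\le\frac{gL}K\,N\widehat S=N\epsilon^2L .$$
Fix an order for which the total does not exceed this value. Then (2) holds with $\delta=qn_L+N\epsilon^2L$.

**Step 3: Applying the inequality.** We have $\mathsf a(X)\le N$. By (4), we also have $\mathsf b(X)\le qn_L+N(\widehat S-1)$. Take $\lambda=1/\widehat S$ in (3), and note that
$$1-(1-\lambda)^2-\lambda^2(\widehat S-1)=\lambda .$$
This yields
$$H(X)=N-H(Y|X)\ge\frac N{\widehat S}\left(1-\frac{3n_L}K-2\epsilon^2L\right).$$
Since $1/K\le\epsilon^2$, both $n_L/K$ and $\epsilon^2L$ are at most $\epsilon+\epsilon^2$. The subtracted terms sum to at most $5(\epsilon+\epsilon^2)\le6\epsilon$. This completes the proof of Theorem 3. $\blacksquare$

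*Proof of Corollary 2.* Group the files into $K$ batches, and let each user store one batch in addition to its cache. This is a shuffling placement of width at most $g$, with $\widehat S=t+1$. If the caching scheme has load $R$, then $q$ rounds of requests deliver any shuffle with load $qR$. The converse above gives the claim. $\blacksquare$

## VI. Conclusion

We showed that the optimal load of a given file transition graph, which has a closed form for uncoded storage when $N=K$, has an undecidable threshold problem when $N=2K$ and there is no excess storage. We also proved an entropy inequality that gives the exact load of a family of bipartite shuffles, and the asymptotic worst-case load of nonlinear storage coded in narrow stripes.

Two limitations remain. For $\widehat S>1$, our reduction is only approximate, so we have not proved undecidability there. Theorem 3 is asymptotic and needs the stripe restriction. It remains open whether nonlinear storage that couples the whole data-set across all workers can beat $N/\widehat S$ by a constant factor when $\widehat S=o(K)$.

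## Appendix A: Proof of Lemma 2

Let $\mathcal D$ be the multigraph before the valve is attached.

**Achievability.** Take a consistent set for $\mathcal D$. By passing to its square, we may assume that $\tau$ is even. On pairs of half-files define
$$\Phi(y,y')=(0,y),\qquad\Theta(y,y')=(y',0).$$
Then $\Phi\Theta+\Theta\Phi$ is the identity. All sums below are over $\mathbb F_2$.

Set $f_{\rm in}=f_{\rm out}=0$. Choose freely $r_1$, $r_2$ and the files $a,b$ of each section. In both sections put $(v_1,v_2,v_3)=(r_1,r_2,r_1+r_2)$ and
$$\begin{aligned}
a_1&=a+v_1,& a_2&=a+v_1+\Phi v_1,\\
b_1&=b+\Phi v_2,& b_2&=b+v_2+\Phi v_2,\\
x&=a_1+b_1,& x_1&=x+v_3,\qquad x_2=x+\Phi v_3,\\
o_1&=a+\Theta b_2,& o_2&=a_2+\Theta b,\qquad o_3=a_1+\Theta b_1 .
\end{aligned}$$
Substitution gives $a=x_1+b_2$ and $b=x_2+a_2$. Hence all six workers of a section can compute what they want. Moreover,
$$o_1+o_3=r_1+\Theta r_2,\qquad o_2+o_3=\Phi r_1+\Theta\Phi r_2 .$$
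It follows that $r_2=\Phi(o_1+o_3)+o_2+o_3$, and then $r_1$ is also determined. So the connecting workers can compute what they want. There are six free files, and the saving increases by at least $6$.

**Converse.** Let the files be uniformly distributed on a consistent set for the enlarged graph.

First consider one section. Let $\Sigma$ be its fifteen files and $O=(o_1,o_2,o_3)$. We claim that every variable $Q$ that determines its three inputs satisfies
$$2H(\Sigma|Q)+I(Q;O)\le6 .\tag{6}$$

Given $Q$, the pair $(a,b)$ determines $\Sigma$. Put $\eta=H(\Sigma|Q)=H(a,b|Q)$. Given $Q$, the pair $(a_1,b)$ determines in turn $b_1$, $b_2$, $x$, $x_1$ and $a$. Likewise, $(b_1,a)$ determines $b$. Hence
$$\begin{aligned}
H(a_1,b_1|Q)&=H(a_1|b_1,Q)+H(b_1|Q)\\
&\ge H(a_1|b,Q)+H(b_1|a,Q)\\
&\ge H(a|b,Q)+H(b|a,Q)\ \ge\ 2\eta-2 .
\end{aligned}$$
Since $o_3$ is a function of $(a_1,b_1)$, we obtain
$$I(Q;O)\le H(o_1,o_2)+I(Q;a_1,b_1)\le2+2-(2\eta-2).$$
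This proves (6).

Now let $\Sigma_1,\Sigma_2$ be the two sections and $O_1,O_2$ their outputs. Put $Q=(f_{\rm in},r_1,r_2)$ and
$$\eta_1=H(\Sigma_1|Q),\qquad\eta_2=H(\Sigma_2|O_1),\qquad\xi=I(Q,\Sigma_1;\Sigma_2|O_1).$$
Then $H(\Sigma_1,\Sigma_2|Q)=\eta_1+\eta_2-\xi$. Apply (6) to section 1 with $Q$, and to section 2 with $O_1$. This gives
$$I(Q;O_2)\le I(Q;O_1)+\xi\le6-2\eta_1+\xi,$$
$$I(Q;O_2)\le I(O_1;O_2)+\xi\le6-2\eta_2+\xi .$$
Averaging the two bounds, we get
$$H(\Sigma_1,\Sigma_2|Q)+I(Q;O_2)\le6 .\tag{7}$$

Let $\Lambda$ denote all files of the valve. Given $f_{\rm out}$, the old files range over a consistent set for $\mathcal D$, and they determine $f_{\rm in}$. The total entropy is therefore at most
$$\begin{aligned}
&H(f_{\rm out})+c(\mathcal D)+H(\Lambda|f_{\rm in},f_{\rm out})\\
&\quad=c(\mathcal D)+I(f_{\rm in};f_{\rm out})+H(\Lambda|f_{\rm in})\\
&\quad=c(\mathcal D)+I(f_{\rm in};f_{\rm out})+H(r_1,r_2|f_{\rm in})+H(\Sigma_1,\Sigma_2|Q).
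\end{aligned}$$
The outputs $O_2$ determine $(f_{\rm out},r_1,r_2)$, so the two middle terms sum to at most $I(Q;O_2)$. By (7), the total entropy is at most $c(\mathcal D)+6$. $\blacksquare$

## Appendix B: Proof of Lemma 3

We first condition on an extremal auxiliary variable. We then reveal $Y$ in stages, starting with the information shared by the largest number of the $A_i$. This sequence plays the role that the Harder–Narasimhan filtration [20] plays for vector bundles.

Up to an additive constant, each quantity maximized below is an average of a continuous function of the posterior distribution of $Y$. By Carathéodory's theorem, applied separately for each value of the variable already conditioned on, each maximum is attained by a finite auxiliary variable.

**Step 1: The extremal conditioning.** Put
$$f(U)=H(Y|U)-(1-\lambda)^2\mathsf a(U)-\lambda^2\mathsf b(U).$$
Let $U_0$ maximize $f$ among the variables that determine $X$. It suffices to show that $f(U_0)\le2\lambda\delta$.

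**Step 2: The stages.** Call $U$ *$\sigma$-stable* if
$$\sum_iI(A_i;T|U)\le\sigma I(Y;T|U)\quad\text{for every auxiliary variable }T .$$
Choose levels $|I|+1=\sigma_0>\sigma_1>\dots>\sigma_r=1$ with equal spacing $\varepsilon$. The variable $U_0$ is $\sigma_0$-stable, because each $A_i$ is a function of $Y$.

For $t=1,\dots,r$, let $T_t$ maximize
$$\sum_iI(A_i;T|U_{t-1})-\sigma_tI(Y;T|U_{t-1}),\tag{8}$$
and put $U_t=(U_{t-1},T_t)$. Then $U_t$ is $\sigma_t$-stable. Indeed, a variable that violated stability could be appended to $T_t$ and would increase (8).

For $t=r$, maximizing (8) amounts to minimizing $\mathsf a(U_{r-1},T)-H(Y|U_{r-1},T)$. This difference is nonnegative, since the $A_i$ determine $Y$, and it vanishes at $T=Y$. We may therefore take $T_r=Y$.

Define
$$\gamma_t=I(Y;T_t|U_{t-1}),\qquad \mathsf a_t=\mathsf a(U_{t-1})-\mathsf a(U_t),$$
and define $\mathsf b_t$ and $\mathsf e_t$ in the same way as $\mathsf a_t$. All these numbers are nonnegative. Summed over $t$, they give $H(Y|U_0)$, $\mathsf a(U_0)$, $\mathsf b(U_0)$ and $\mathsf e(U_0)$, respectively. The maximum in (8) is nonnegative, so
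$$\mathsf a_t\ge\sigma_t\gamma_t .\tag{9}$$

**Step 3: Conditional copies.** Fix $t$ and $j$. Draw $T'$ from the conditional distribution of $T_t$ given $(B_j,U_{t-1})$, independently of $Y$ given this pair. Then
$$I(Y;T'|U_{t-1})=I(B_j;T_t|U_{t-1}).$$
Since $E_{ij}$ is a function of $A_i$ and also of $B_j$, we have
$$I(A_i;T'|U_{t-1})\ge I(E_{ij};T'|U_{t-1})=I(E_{ij};T_t|U_{t-1}).$$
Apply the $\sigma_{t-1}$-stability of $U_{t-1}$ to $T'$, and sum over $j$. This gives
$$\mathsf e_t\le(\sigma_t+\varepsilon)\,\mathsf b_t .\tag{10}$$

Put $y_t=\sigma_t-1\ge0$. Hypothesis (2) at $U_0$, together with (9) and (10), yields
$$\delta+\varepsilon\,\mathsf b(U_0)\ge\sum_t(\sigma_t\gamma_t-y_t\mathsf b_t).\tag{11}$$

**Step 4: Summation.** Define
$$\rho_t=\big(1-(1-\lambda)^2\sigma_t\big)\gamma_t-\lambda^2\mathsf b_t .$$
By (9) and the maximality of $U_0$,
$$\rho_1+\dots+\rho_t\ge f(U_0)-f(U_t)\ge0 .\tag{12}$$
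Since $f(U_r)=0$, the full sum is at least $f(U_0)$. Expanding the definition of $\rho_t$ gives the identity
$$\lambda^2(\sigma_t\gamma_t-y_t\mathsf b_t)=\big(\lambda-(1-\lambda)y_t\big)^2\gamma_t+y_t\rho_t .\tag{13}$$

Let $w_t=\max\{y_t,\lambda/2\}$. We claim that (13) is at least $w_t\rho_t$. This is clear if $y_t\ge\lambda/2$. Otherwise, use $\rho_t\le\big(1-(1-\lambda)^2\big)\gamma_t\le2\lambda\gamma_t$ to get
$$(\lambda/2-y_t)\rho_t\le(\lambda^2-2\lambda y_t)\gamma_t\le(\lambda-y_t)^2\gamma_t\le\big(\lambda-(1-\lambda)y_t\big)^2\gamma_t ,$$
which proves the claim.

The weights $w_t$ are nonincreasing, and $w_r=\lambda/2$. Summation by parts and (12) give $\sum_tw_t\rho_t\ge(\lambda/2)f(U_0)$. Combining this with (11), we obtain
$$\lambda^2\big(\delta+\varepsilon\,\mathsf b(U_0)\big)\ge\frac\lambda2f(U_0).$$
The variable $U_0$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives $f(X)\le f(U_0)\le2\lambda\delta$, which is (3). $\blacksquare$
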